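# The bit complexity of sampling a log-concave density from polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Gravel showed that generating a random vector with density $f$ on $\mathbb R^d$, to accuracy $\epsilon$ in the maximum norm, takes at least $L=H(f)+d\log_2(1/2\epsilon)$ fair bits on average. We determine how closely this bound can be approached when $f$ is known only through point evaluations. We assume that $f$ is log-concave, supported in a cube, and polynomially well rounded. If the evaluations return $f$ itself, then $L+3$ bits suffice, in expected polynomial time, for every $\epsilon$ below an inverse polynomial in $d$. If they return an unknown multiple of $f$, then with polynomially many evaluations and for all sufficiently small $\epsilon$, the optimal worst-case excess over $L$ is $\frac12d\log_2d+O(d\log\log d)$. The upper bound in this second result limits evaluations but not running time. All the generators meet the accuracy requirement with probability one.

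## List of symbols

1. $f$ is a density on $\mathbb R^d$, and $H(f)=-\int f\log_2f$.
2. $g=Zf$ is the function returned by the oracle, and $Z$ is its normalizing constant.
3. $T$ is the number of random bits used, and $Q$ is the number of evaluations.
4. $[D]=\{0,\dots,D-1\}$.
5. $|x|$ is the Euclidean norm of a vector, and $|V|$ is the size of a finite set.
6. For a convex body $K$, $\operatorname{vol}K$ is its volume, $\|\cdot\|_K$ its gauge, $\sigma_K$ its support function and $K^\circ$ its polar.

## 1 Introduction

Let `RandomBit` be a source of independent fair bits. Knuth and Yao [KY] proved that the best generator for a discrete law of entropy $H$ calls it between $H$ and $H+2$ times on average. A continuous law can only be approximated, and Devroye and Gravel [DG] proposed the following standard.

**Definition 1.** An *$\epsilon$-sampler* for $f$ is an algorithm that halts almost surely and returns a vector $Y$ which can be coupled with a vector $X$ of density $f$ so that $\|X-Y\|_\infty\le\epsilon$ almost surely.

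Under a tail condition that holds for compact support, they proved that every $\epsilon$-sampler satisfies
$$\mathbf E(T)\ \ge\ L(f,\epsilon):=H(f)+d\log_2\frac1{2\epsilon}.$$
Their discretization method attains $L+2+o(1)$ as $\epsilon\to0$, but it needs the exact integrals of $f$ over the cells of a grid. Their rejection method needs no integrals, but its bound contains a term of order $d\sup f$, which is typically exponential in $d$. We ask whether $L$ can be attained in high dimension by an algorithm that looks at $f$ only polynomially many times. We work with the usual class for which efficient sampling is possible.

**Definition 2.** For $d\ge2$ and $0<r\le1$, let $\mathcal F(d,r)$ be the class of log-concave densities that vanish outside $[-1,1]^d$ and satisfy $f\ge4^{-d}\sup f$ on $[-r,r]^d$.

This class includes the uniform law on every convex body between the two cubes. Algorithms know $d$, $r$ and $\epsilon$. Running time counts evaluations and elementary operations on real numbers, namely arithmetic, roots, comparisons and integer parts. The integers used in Theorem 1 have polynomial length.

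**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following property. Given an oracle for $f\in\mathcal F(d,r)$ and given $\epsilon\le(r/d)^C$, the algorithm is an $\epsilon$-sampler for $f$, and*
$$\mathbf E(T)\le L(f,\epsilon)+3,\qquad \mathbf E(Q)\le(d/r)^C.$$
*Its expected running time is at most $(d/r)^C+O(d\log(1/\epsilon))$.*

Densities are often known only up to a constant factor. Call an algorithm a *scale-free $\epsilon$-sampler* if, for every $f\in\mathcal F(d,r)$ and every $Z>0$, it is an $\epsilon$-sampler for $f$ when given an oracle for $Zf$.

**Theorem 2.** *Fix $a\ge1$ and let $r=d^{-a}$.*

*(i) For every $\epsilon>0$, every scale-free $\epsilon$-sampler, when run on the indicator of the centered Euclidean ball of radius $d^{-1/2}$, satisfies*
$$\mathbf E(T)\ge L(f,\epsilon)+\frac d2\log_2\frac{d}{2\ln(2\mathbf E(Q)+2)}-1,$$
*where $f$ is the uniform density on that ball.*

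*(ii) For every large $d$ and every $\epsilon\le\epsilon_0(d,a)$, there is a scale-free $\epsilon$-sampler such that, for all $f\in\mathcal F(d,r)$ and $Z>0$,*
$$\mathbf E(T)\le L(f,\epsilon)+\frac d2\log_2d+O(d\log\log d),\qquad \mathbf E(Q)\le d^{O(1)}.$$
*The implied constants depend only on $a$. No bound on running time is asserted.*

Thus, with polynomially many evaluations and at high accuracy, knowing the normalizing constant saves $(\frac12+o(1))d\log_2d$ random bits in the worst case.

Efficient generators with nearly optimal bit counts are known when the probabilities are explicitly available [DS, DHS], and for structured combinatorial classes [BD]. Random walks sample log-concave laws approximately in polynomial time [DFK, AK, KLS2], even with small pointwise relative error [MV]. General derandomization of bounded-space computations [NZ] reduces their randomness to a constant multiple of their memory, at the price of an error. Göbel, Liu, Manurangsi and Pappik [GLMP] turn rapidly mixing finite chains into exact samplers, and they name convex bodies as a goal for further work. Trevisan, Vadhan and Zuckerman [TVZ] compress samplable self-reducible sets to within a constant of their entropy, which concerns code length rather than random bits consumed. We know of no earlier bound of the kind given in Theorem 1 or Theorem 2(ii). The volume estimate behind Theorem 2(i) is of the type used by Bárány and Füredi [BF].

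To prove Theorem 1, we map almost all bit strings of a fixed length injectively to boxes of equal volume under the graph of $f$. Since the map is invertible, the boxes it misses can be recognized and sampled separately.

Theorem 2(ii) rests on two further ideas. First, random bits that affect only the efficiency of an exact generator cost nothing, because they can be reused as the last digits of the output. Second, an estimate of $Z$ made with such bits can be audited with about $\frac12d\log_2d$ further bits, so that an underestimate by a factor $t$ survives with probability at most $1/t$. Borrowed tools are credited where they appear.

Section 2 treats the discrete tools. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Each begins with a short summary.

## 2 Discrete variate generation on implicit sets

This section concerns sets that are too large to list. Section 2.1 samples them exactly, and Section 2.2 passes from one set to another with almost no loss. Section 2.3 describes the sets that we need. Section 2.4 contains two lemmas used only in Section 4.

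### 2.1 Mixing sets

Let $\tau\ge2$. A set $V\subseteq\{0,1\}^\ell$ is *$\tau$-mixing* if it carries a graph of maximum degree at most $\tau$ such that every $G:V\to\mathbb R$, with mean $\bar G$, satisfies
$$\sum_x(G(x)-\bar G)^2\le\tau\sum_{\text{edges }xy}(G(x)-G(y))^2.$$
We assume that one vertex is known and that neighbors can be listed on request.

**Lemma 1** (Rozenman and Vadhan [RV]). *For $0<\lambda\le1/2$, there are a power of two $D\le(\tau/\lambda)^{O(1)}$ and an involution $\operatorname{rot}$ of $V\times[D]$, computable in time $(\ell\tau/\lambda)^{O(1)}$, with the following property. The walk that moves from $x$ to the first component of $\operatorname{rot}(x,e)$, with $e$ uniform, has norm at most $\lambda$ on functions of mean zero.*

*Proof of Lemma 1.* We recall how the parameters arise. Add loops until the graph is regular, with degree a power of four in $[2\tau,8\tau]$. The norm is then at most $1-1/(8\tau^2)$.

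A derandomized square applies the current involution, then the involution of an expander on the edge labels, and then the current involution again. If the two norms are at most $\lambda_0$ and $\nu$, the new norm is at most $(1-\nu)\lambda_0^2+\nu$ [RV]. Even powers of the graphs of [GG] supply expanders of the required sizes and of degree $\nu^{-O(1)}$.

With $\nu=1/100$, the norm falls below $1/4$ in $O(\log\tau)$ rounds. After that take $\nu=\lambda_0^2$, so that $2\lambda_0$ is squared in each round. These later rounds multiply the degree by $\lambda^{-O(1)}$ in total. Each round doubles the number of calls to the original graph. ∎

The next lemma uses the rare exhaustive correction of [GLMP].

**Lemma 2.** *An exactly uniform element of $V$ can be generated with $O(\ell+\log\tau)$ expected bits, in expected time $(\ell\tau)^{O(1)}$.*

*Proof of Lemma 2.* Take $\lambda=1/(2\tau)$ in Lemma 1 and walk $\lceil2\ell/\log_2(2\tau)\rceil$ steps. The law $q$ of the endpoint differs from $1/|V|$ by at most $2^{-2\ell}$ at every point. Hence $(1-2^{-\ell})q\le1/|V|$.

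With probability $1-2^{-\ell}$, return the endpoint. Otherwise list $V$, compute $q$ by matrix-vector multiplication, and use the Knuth–Yao algorithm on the law proportional to $1/|V|-(1-2^{-\ell})q$. This branch takes expected time $2^\ell(\ell\tau)^{O(1)}$ and at most $\ell+2$ expected bits. ∎

### 2.2 An invertible transfer

Let $A,A'\subseteq V$ have membership tests, and fix an involution from Lemma 1. For $x\in A$, list in increasing order the $k(x)$ labels that lead from $x$ into $A'$. For $y\in A'$, list the $k'(y)$ labels that lead from $y$ into $A$. Positions in these lists start at zero.

The *transfer* of $(x,z)\in A\times\mathbb N$ is defined when $k(x)>0$. Let $e$ be the label in position $z\bmod k(x)$ of the list of $x$. Let $(y,e')=\operatorname{rot}(x,e)$, and let $j$ be the position of $e'$ in the list of $y$. The transfer is
$$(y,z'),\qquad z'=k'(y)\lfloor z/k(x)\rfloor+j.$$
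Exchanging $A$ and $A'$ gives the inverse map.

This is a bits-back step in the arithmetic of Duda [Du]. Such steps were combined with annealing, for data compression, in [R+]. Here the polynomial degree lets us compute both lists exactly.

Write $A\langle M\rangle=\{(x,z)\in A\times\mathbb N: z<M/|A|\}$.

**Lemma 3.** *Suppose that $|A|,|A'|\ge\beta|V|$, that $0<\zeta\le1/10$ and that $\lambda\le\zeta^2\beta^2$. For every $M\ge D|V|/\zeta$, the transfer maps all but $10\zeta M$ elements of $A\langle M\rangle$ into $A'\langle M\rangle$.*

*Proof of Lemma 3.* Call $x$ good if $k(x)$ is within a factor $1\pm\zeta$ of $D|A'|/|V|$. Define good $y$ symmetrically. By Chebyshev's inequality, each side has at most $\lambda^2|V|/(\zeta\beta)^2\le\zeta^2\beta^2|V|$ bad vertices. We discard three classes of pairs.

1. At most $2\zeta^2M$ pairs have a bad $x$.
2. At most $3\zeta^2M$ pairs have a good $x$ and a bad $y$. Indeed, at most $\zeta^2\beta^2|V|D$ edges enter bad vertices. An edge leaving a good $x$ is used by at most $M/(|A|k(x))+1\le3M/(\beta^2|V|D)$ values of $z$.
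3. At most $5\zeta M$ pairs have $z\ge(1-4\zeta)M/|A|$.

For every other pair,
$$z'<\frac{k'(y)}{k(x)}z+D\le\Big(\frac{(1+\zeta)(1-4\zeta)}{1-\zeta}+\zeta\Big)\frac M{|A'|}\le\frac M{|A'|}.\qquad∎$$

### 2.3 Sets of columns

We use the isoperimetric inequality of Chandrasekaran, Deshpande and Vempala [CDV, Theorem 4]. If $F^{-1/(d-1)}$ is convex on a convex body $R$, and $S_1,S_2,S_3$ is a measurable partition of $R$, then
$$\int_{S_3}F\ge\frac{\operatorname{dist}(S_1,S_2)}{\operatorname{diam}R}\min\Big\{\int_{S_1}F,\int_{S_2}F\Big\}.\tag{1}$$
This applies in particular when $F^{-1/d}$ is convex.

**Lemma 4.** *Let a box $R$ be tiled by equal closed cubes, at most $k$ along each side. Let $F>0$, with $F^{-1/d}$ convex on $R$. Suppose that $\theta>0$ and that integers $w(c)\le2^\ell$ satisfy $F\le\theta w(c)\le9F$ on each cube $c$. Then*
$$V=\{(c,u):u\in[w(c)]\}$$
*is $(dk\ell)^{O(1)}$-mixing.*

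*Proof of Lemma 4.* Join $(c,u)$ to $(c',u)$ when both exist and the cubes share a facet. Also join $(c,u)$ to $(c,u\pm2^j\bmod w(c))$ for $j<\ell$. Every shift modulo $w(c)$ is a sum of at most $\ell$ powers of two. By Cauchy–Schwarz, each column is therefore $\ell^{O(1)}$-mixing.

Let $A$ be a set of cubes. Apply (1) with $S_3$ a shrinking neighborhood of the boundary between $A$ and its complement. This gives
$$\sum_{c\in A,\ c'\notin A,\ c\sim c'}\min\{w(c),w(c')\}\ge\frac{\min\{w(A),w(A^c)\}}{9k\sqrt d}.$$
Let $G_c$ be the mean of $G$ on column $c$. Cheeger's inequality yields
$$\sum_cw(c)(G_c-\bar G)^2\le(dk)^{O(1)}\sum_{c\sim c'}\min\{w(c),w(c')\}(G_c-G_{c'})^2.$$
Each term of the last sum is at most
$$3\sum_{u<\min\{w(c),w(c')\}}\Big[(G_c-G(c,u))^2+(G(c,u)-G(c',u))^2+(G(c',u)-G_{c'})^2\Big].$$
The middle terms correspond to edges. The outer terms, and the variance within columns, are controlled by the mixing of the columns. ∎

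Grow $R$ from a single cube by adding one layer of cubes at a time. This gives a *ladder* $V_0\subset V_1\subset\dots\subset V$ of at most $dk$ sets, and Lemma 4 applies to each of them. Adjacent weights differ by a factor of at most $9$, so $|V_j|\le10|V_{j-1}|$.

The usual product estimator [DFK] runs the walk on each $V_j$ to estimate $|V_{j-1}|/|V_j|$. It finds $|V|$ within a factor $1\pm\eta$, with error probability $2^{-B-1}$, from at most $(dk\ell B/\eta)^{O(1)}$ values of $w$.

### 2.4 Fixing random tapes

The next two lemmas are versions of Newman's argument [Ne]. They preserve query counts but not running time.

**Lemma 5.** *Suppose that a randomized algorithm errs with probability at most $2^{-B-1}$ on each of at most $2^J$ inputs. There is a list of $2^B$ random tapes such that, on every input, at most $J$ of them cause an error.*

*Proof of Lemma 5.* Choose the tapes independently. The probability that some input has $J+1$ bad tapes is at most $2^J\,2^{B(J+1)}\,2^{-(B+1)(J+1)}=1/2$. ∎

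**Lemma 6.** *Let $\mathcal T$ be a family of at most $2^{2^\ell}$ tables, each with $2^\ell$ entries. Suppose that on each $t\in\mathcal T$ a randomized algorithm halts almost surely, reads at most $Q_0$ entries on average, and has an output law $\rho_t$ whose nonzero probabilities are at least $2^{-\ell}$. Then another algorithm has the same output laws, reads at most $Q_0+2$ entries on average, and uses $O(\ell)$ expected bits.*

*Proof of Lemma 6.* Choose $2^{7\ell}$ independent tapes. Almost surely, every tape halts on every table $t$ with an output in the support of $\rho_t$. By Hoeffding's inequality and a union bound, some choice also has two further properties for all $t$. The empirical output law $q_t$ is within $2^{-2\ell}$ of $\rho_t$ at every point, and the average number of distinct entries read is at most $Q_0+1$.

Then $(1-2^{-\ell})q_t\le\rho_t$. With probability $1-2^{-\ell}$, run a random tape from the list. Otherwise read the whole table and sample the remaining mass, as in Lemma 2. ∎

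## 3 Continuous variate generation with a known constant

Sections 3.1 and 3.2 cover the region under $g=Zf$ by boxes of equal volume. They do not use the value of $Z$, and they will serve again in Section 4. Section 3.3 proves Theorem 1.

Let $h_0=(r/d)^{C_0}$, where $C_0$ is a large absolute constant. For $2\epsilon\le h_0$, choose $h\in(h_0/2,h_0]$ so that $h/2\epsilon$ is a power of two. Put
$$\delta=dh/r,\qquad n=d\log_2(1/h),\qquad b^*=d\log_2(h/2\epsilon).$$
In this section, "polynomial" means $h^{-O(1)}$, and implied constants do not depend on $C_0$. Let $R$ be a box between $[-1,1]^d$ and $[-2,2]^d$ that is tiled by cubes of side $h$.

### 3.1 Local bounds and an envelope

Put $g_0=4^dg(0)$ and $\phi=(g_0/g)^{1/d}$. The function $\phi$ is convex, with values in $[1,\infty]$, and $\phi\le16$ on $[-r,r]^d$. Consequently
$$(r/8)^dg_0\le Z\le2^dg_0,\tag{2}$$
and, for $0\le s\le1$ and $\|y\|_\infty\le sr$,
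$$\phi((1-s)x+y)\le(1+16s)\phi(x).\tag{3}$$

For a cube $c$ with center $x_c$ and side $sr\le h$, define
$$g_c^-=(1+16s)^{-d}g\big(x_c/(1-s)\big),\qquad g_c^+=(1+16s)^dg\big((1-s)x_c\big).$$
Four applications of (3) show that, for $x\in c$,
$$(1+16s)^{-2d}g\big(x/(1-s)^2\big)\le g_c^-\le g(x)\le g_c^+\le(1+16s)^{2d}g\big((1-s)^2x\big).$$
Let $g_j^\pm$ be the resulting step functions on the grid of side $2^{-j}h$. Integration gives
$$\int(g_j^+-g_j^-)=O(2^{-j}\delta Z).\tag{4}$$

Lemma 4 requires a slowly varying function. As in [AK], we obtain one by regularizing $g$. We use polynomial decay so that the weights have only $O(n)$ binary digits. Let $\Psi=120d/r^2$.

**Lemma 7.** *There is a function $F\ge g$ on $R$ such that $F^{-1/d}$ is convex, $g_0\Psi^{-d}\le F\le g_0$, and $\int_RF=O(Z)$. On each grid cube, $F$ varies by a factor of at most $2$. A value $\tilde F(x)\in[F(x)/2,F(x)]$ can be computed deterministically in polynomial time.*

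*Proof of Lemma 7.* Put $\kappa=32d/r$ and
$$\psi(x)=\inf_{t\ge1}\{t\phi(x/t)+\kappa(t-1)\},\qquad F=g_0\psi^{-d}.$$
The expression in braces is jointly convex, so $\psi$ is convex. Also $1\le\psi\le\phi$. Taking $t=3/r$ shows that $\psi\le\Psi$ on $[-3,3]^d$. Hence $\psi$ is $\Psi$-Lipschitz on $R$ in the maximum norm. Since $h\Psi\le1/(2d)$, the function $F$ varies by a factor of at most $2$ on a cube.

Increasing $t$ by $\gamma$ raises the expression in braces by at most $(\kappa+16)\gamma$, and only $t\le1+\Psi/\kappa$ matters. A polynomial grid of values of $t$ therefore gives $\psi$ from above within $1/(2d)$. This gives $\tilde F$.

If $\psi(x)<\kappa/d$, then only $t\le t_0:=1+1/d$ matters. In that case (3) gives $\phi(x/t_0)\le(1+16/d)\psi(x)$, so $F(x)\le e^{16}g(x/t_0)$. Otherwise $F(x)\le g_0(r/32)^d$. By (2), $\int_RF\le(e^{17}+1)Z$. ∎

### 3.2 Pieces

Let $\theta$ be any number between $\frac12\delta g_0\Psi^{-d}$ and $\delta g_0\Psi^{-d}$. Then $\theta\operatorname{vol}R\le\delta Z$. Put
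$$w(c)=\lceil4\tilde F(x_c)/\theta\rceil,\qquad w^-(c)=\lfloor g_c^-/\theta\rfloor.$$
We have $F\le\theta w(c)\le9F$ on $c$. Let $V$ be the set of Lemma 4, and let $V^-\subseteq V$ be the set defined by $w^-$. Their elements have $O(n)$ bits, and
$$\theta h^d|V|=O(Z),\qquad(1-O(\delta))Z\le\theta h^d|V^-|\le Z.\tag{5}$$

We now define a partial injection $\Phi:\mathbb N\to V^-\times\mathbb N$. The first set $V_0$ of the ladder is a single column, so division with remainder identifies $\mathbb N$ with $V_0\times\mathbb N$. Apply the transfers from $V_{j-1}$ to $V_j$ in turn, each inside $V_j$. Finally apply the transfer from $V$ to $V^-$, inside $V$.

Let $m$ be the number of transfers and take $\zeta=\delta/m$. By (5), an absolute constant $\beta$ serves in Lemma 3 for all of them. Both $\Phi$ and $\Phi^{-1}$ are computable in polynomial time on inputs of $O(n)$ bits.

Let $D$ bound the degrees used, uniformly over the allowed $\theta$. Fix a polynomial integer $\mu\ge1/\delta$ that exceeds a large constant times $D/\zeta$, and put
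$$v=\theta h^d/\mu.$$
By (5), every $M\ge Z/v$ satisfies the hypothesis of Lemma 3.

Call the elements $(c,u,i)$ of $V\times[\mu]$ *labels*. A label is *low* if $u<w^-(c)$ and $i<\mu-1$. Let $I_M$ be the set of low labels in $\Phi([M])$. Membership in $I_M$ is decided by computing $\Phi^{-1}$.

Suppose that $M\ge Z/v$. Because the transfers are injective, their losses add. Thus all but $10\delta M$ elements of $[M]$ reach $V^-\langle M\rangle$. At most $M-(\mu-2)|V^-|$ elements of that set are not low labels. Therefore
$$|I_M|\ge(1-O(\delta))Z/v-10\delta M.\tag{6}$$

To each label we attach a *piece*, which is a box of volume $v$ in the column $c\times[0,\theta w(c))$. There are $\nu_c=(\mu-1)w^-(c)$ low labels over $c$. Write $\nu_c=2^{b_1}+2^{b_2}+\cdots$ with $b_1>b_2>\cdots$. Starting from the bottom of the column, stack blocks of heights $2^{b_j}\theta/\mu$. Cut the $j$th block into $2^{b_j}$ pieces by halving its base $b_j$ times, cycling through the coordinates. We say that these pieces have *depth* $b_j$. They receive the low labels, and they lie under the graph of $g$.

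Cut the rest of the column into horizontal slabs of height $\theta/\mu$, which receive the other labels. Within each of the two kinds, assign labels in lexicographic order.

A low piece $\omega$ already specifies $b(\omega)$ binary digits of the output within its cube, where $b(\omega)=O(n)$ is its depth. The next lemma counts these digits.

**Lemma 8.**
$$\frac vZ\sum_{\omega\text{ low}}b(\omega)\ge\log_2\frac{Zh^d}v-H(f)-2-O(\delta n).$$

*Proof of Lemma 8.* Fix $c$ with $\nu_c>0$ and put $p_j=2^{b_j}/\nu_c$. Then $\sum_{i>j}p_i\le p_j$, so $\sum jp_j\le2$. Comparison with the law $(2^{-j})$ shows that $(p_j)$ has entropy at most $2$. The depths over $c$ therefore sum to at least $\nu_c(\log_2\nu_c-2)$.

Put $\gamma=Zh^d/v$, and let $f_*=\nu_c/\gamma$ on $c$. The left side of the lemma is at least $\int f_*\log_2(\gamma f_*)-2$. We have $f_*\le f$, and $\int(f-f_*)=O(\delta)$ by (5). The derivative of $t\log_2(\gamma t)$ on $(0,\sup f]$ is at most $\log_2(e\mu g_0/\theta)=O(n)$. Replacing $f_*$ by $f$ thus increases the integral by at most $O(\delta n)$. ∎

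Let $S$ consist of all labels with $i=\mu-1$, together with all labels whose piece starts below $g_c^+$. These pieces cover the region under $g$, and by (4) and (5),
$$Z\le v|S|\le(1+O(\delta))Z.\tag{7}$$
Both $S$ and $S\setminus I_M$ contain $V\times\{\mu-1\}$. Put the graph of $V$ on that layer, and attach every other label $(c,u,i)$ to $(c,u,\mu-1)$. Both sets are then polynomially mixing. Lemma 2 samples either of them with $O(n)$ expected bits.

To *test* a piece is to decide whether a uniform point in it lies under the graph of $g$. A low piece is accepted at once. For a slab, we use the quadtree method of [DG]. Accept if the current box lies below $g_j^-$, and reject if it lies above $g_j^+$. Otherwise use $d+1$ bits to choose one of its children, and increase $j$. By (4), the points of $R\times[0,\infty)$ that are undecided after stage $j$ have volume
$$O(2^{-j}\delta Z).\tag{8}$$

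To *finish* an accepted box is to halve its base at random, continuing the cycle of coordinates, until the base has been halved at least $b^*$ times in all. The output is the center of the resulting base. It is within $\epsilon$ of the projection of a uniform point of the accepted box.

### 3.3 The generator

Suppose that $Z=1$. Choose $\theta$ so that $M=1/v$ is a power of two.

**Procedure 1** (known constant).

1. Read $\log_2M$ bits as an integer $z$.
2. If $\Phi(z)$ is defined and is a low label, finish its piece and stop.
3. Otherwise draw uniform labels from $S\setminus I_M$ by Lemma 2, testing each piece, until a test accepts. Finish the accepted box.

*Proof of Theorem 1.* Step 2 selects each piece of $I_M$ with probability equal to its volume. The probability $\alpha$ of reaching Step 3 is the volume of the remaining region under $f$, and Step 3 selects a uniform point of that region. Hence the procedure is an $\epsilon$-sampler.

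A trial in Step 3 succeeds with probability $\alpha/(v|S\setminus I_M|)$. The unconditional expected number of trials is therefore $v|S\setminus I_M|$, which is $O(\delta)$ by (6) and (7). Likewise, the expected number of trials whose point falls in a given set is at most the volume of that set. By Wald's identity and (8), the draws and tests of Step 3 cost $O(\delta n)$ bits on average.

If $\epsilon\le h^{C'}$ for a large constant $C'$, every depth is at most $b^*$. Finishing then costs $b^*-b(\omega)$ bits in Step 2, and at most $b^*$ bits in Step 3. The low pieces outside $I_M$ have total volume $O(\delta)$. Lemma 8 gives
$$\mathbf E(T)\le\log_2\frac1v+b^*-v\sum_{\omega\text{ low}}b(\omega)+O(\delta n)\le L(f,\epsilon)+2+O(\delta n).$$
Since $\delta n=(d^2/r)h\log_2(1/h)$, the last term is at most $1$ when $C_0$ is large. Everything except finishing takes expected polynomial time. Finishing takes $O(b^*+d)$ operations and no evaluations. ∎

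**Remark 1.** Step 3 alone, run on all of $S$, does not need $Z$. It uses $b^*+O(n)$ expected bits, and $H(f)\ge-d\log_2(8/r)$ by (2). So for $\epsilon\le(r/d)^C$ there is a scale-free sampler with expected polynomial running time and $\mathbf E(T)\le L+O(d\log(d/r))$.

## 4 Continuous variate generation with an unknown constant

Section 4.1 proves the lower bound. Section 4.2 constructs the audit of an estimate of $Z$, and Section 4.3 builds the generator from it.

### 4.1 The lower bound

*Proof of Theorem 2(i).* Let $K_0$ be the closed ball of radius $d^{-1/2}$. It contains $[-r,r]^d$. Fix a halting run on the indicator of $K_0$, with $T$ bits, $Q$ evaluations and output $y$.

For each queried point outside $K_0$, choose a closed half-space that contains $K_0$ and excludes that point. Let $K$ be the intersection of these half-spaces with the unit Euclidean ball. The uniform density on $K$ belongs to $\mathcal F(d,r)$, and the indicator of $K$ gives the same answers along this run. Hence
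$$2^{-T}\le\mathbf P_K\{Y=y\}\le(2\epsilon)^d/\operatorname{vol}K.$$

Put $\rho^2=d/(2\ln(2Q+2))$, so that $\rho K_0$ lies in the unit ball. If $\rho\le1$, the half-spaces remove nothing from $\rho K_0$. Otherwise each removes a fraction of at most
$$(1-\rho^{-2})^{d/2}\le e^{-d/(2\rho^2)}=1/(2Q+2).$$
In both cases $\operatorname{vol}K\ge\frac12\rho^d\operatorname{vol}K_0$. Thus $T\ge L(f,\epsilon)+d\log_2\rho-1$ on every run. The right side is a convex function of $Q$, so Jensen's inequality completes the proof. ∎

### 4.2 Auditing an estimate

From now on $r=d^{-a}$, $d$ is large, and $\eta=1/\ln d$. Thus $n=O(d\log d)$ and $\delta=o(\eta)$. "Polynomial" means $d^{O(1)}$. The letter $\Lambda$ denotes a quantity $(\log d)^{O(1)}$ that may change from line to line.

An *audit* of a positive number $Z$ works in two stages. It reads a random string of fixed finite length, called the *advice*, and computes an estimate $\hat Z>0$. It then reads $B$ more bits, called the *seed*, and passes or fails. We require that
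$$\mathbf P\{\text{pass}\mid\text{advice}\}\le\hat Z/Z\quad\text{for every value of the advice.}\tag{9}$$
The audit *succeeds* if it passes and $Z\le\hat Z\le(1+O(\eta))Z$.

**Lemma 9.** *Let $K\subseteq[-1,1]^d$ be convex and contain a known cube of inverse polynomial side. There is an audit of $\operatorname{vol}K$ that makes polynomially many membership tests, succeeds with probability at least $1-d^{-2}$, and has*
$$B=\tfrac12d\log_2d+O(d\log\log d).$$

We use the following published facts. The bodies in (a) and (b) lie between known balls whose radii are polynomial and inverse polynomial. The vector $G$ is standard Gaussian, and $\xi$ is uniform on $\{-1,1\}^d$.

- **(a)** Membership tests suffice to optimize linear functions and Euclidean distances deterministically, to accuracy $2^{-k}$, with $(dk)^{O(1)}$ tests. The same holds for bodies obtained by a bounded number of polars, sums, linear images and intersections with a common inner ball [GLS, Chapter 4].
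- **(b)** With polynomially many tests and error probability $d^{-3}$, one can estimate the volume within a factor $1\pm\eta/2$ and put the body in *nearly isotropic position* [KLS2]. By this we mean that the covariance matrix has condition number at most $2$, and that the origin is within $1/2$ of the centroid in the norm given by the inverse covariance.
- **(c)** In that position, $\mathbf E\sigma_{K-K}(G)\le\Lambda d(\operatorname{vol}K)^{1/d}$. This follows from E. Milman's mean-width bound [Mi] and Klartag's bound on the isotropic constant [Kl]. For every convex body $W$, Urysohn's inequality gives $(\operatorname{vol}W)^{1/d}=O(\mathbf E\sigma_W(G)/d)$.
- **(d)** A body with centroid zero satisfies $\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K$ [MP], and it contains the unit ball of its inverse covariance norm [KLS1]. In nearly isotropic position it follows that $\operatorname{vol}(K\cap-K)\ge4^{-d}\operatorname{vol}K$.
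- **(e)** For every norm, $\mathbf E\|\xi\|^2\le2(\mathbf E\|\xi\|)^2$ [LO]. The contraction principle gives $\mathbf E\|\xi\|=O(\mathbf E\|G\|)$ and $\mathbf E\|G\|=O(\sqrt{\log d}\,\mathbf E\|\xi\|)$.

*Proof of Lemma 9.* **The advice.** Use (b) to change coordinates so that, with high probability, $K$ is nearly isotropic and $|\operatorname{vol}K-1|\le\eta$. We work in these coordinates. The final estimate is converted back by the known determinant. Let $\mathbb B$ be the centered Euclidean ball of radius $\sqrt d$, and put
$$K_s=K\cap-K,\qquad W=(K-K)+dK_s^\circ+\mathbb B.$$

We claim that $\operatorname{vol}W\le\Lambda^d$ when the position is correct. By (c), $\operatorname{vol}((K-K)+\mathbb B)\le\Lambda^d$. A packing argument then covers $K-K$ by $\Lambda^d$ translates of $\mathbb B$. By Brunn–Minkowski, the centered translate has the largest intersection with $K_s$. So (d) gives $\operatorname{vol}(K_s\cap\mathbb B)\ge\Lambda^{-d}$. By Santaló's inequality, $P=d(K_s\cap\mathbb B)^\circ$ has volume at most $\Lambda^d$. It contains both $dK_s^\circ$ and $\mathbb B$. Hence $\Lambda^d$ translates of $3P$ cover $W$, which proves the claim.

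Apply (b) again to find a linear map $A$ of determinant one that makes $AW$ nearly isotropic. By (c), $\mathbf E\sigma_{AW}(G)\le\Lambda d$. After a uniformly random rotation, $\sum_j\sigma_{AW}(e_j)$ has mean at most $\Lambda d^{3/2}$. Try $d$ random rotations, specified to sufficient finite precision, and absorb the best one into $A$. We can now fix $\Lambda_1=(\log d)^{O(1)}$ so that, with probability $1-O(d^{-3})$,
$$|\operatorname{vol}K-1|\le\eta,\qquad\sum_j\sigma_{AW}(e_j)\le\Lambda_1d^{3/2},\qquad\mathbf E\sigma_{AW}(\xi)\le\Lambda_1d/100.\tag{10}$$

The audit passes only if it survives the three checks below. We do not assume (10) when analyzing them. Every subroutine is stopped, and the audit fails, if it exceeds its polynomial budget of tests.

**First check.** Verify that the two maps and their inverses have polynomially bounded coefficients. Verify also that $\pm d^{-C_1}e_j\in K$ for all $j$, where $C_1$ is a large constant. These conditions hold when the advice is correct. They ensure that (a) applies to $K$, $W$ and $AW$.

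Use (a) to define a deterministic approximation $\tilde\sigma$ with $\tilde\sigma\le\sigma_{AW}\le2\tilde\sigma$. Verify that $\sum_j\tilde\sigma(e_j)\le\Lambda_1d^{3/2}$. If so, the bounding box of $AW$ shows that
$$\operatorname{vol}K\le\operatorname{vol}W\le(4\Lambda_1\sqrt d)^d.\tag{11}$$
This check does not use the seed.

**Second check.** Let $\Sigma$ be the set of sign vectors with $\tilde\sigma(\xi)>\Lambda_1d$. A sample of $O(B)$ sign vectors distinguishes density at most $1/100$ from density at least $1/10$, with error probability $2^{-B-1}$. There are $2^{2^d}$ possible sets $\Sigma$. By Lemma 5, the sample can be chosen by the seed so that at most $2^d$ seeds err on any such set. Fail if the density is reported to be large.

Suppose that the true density is below $1/10$. By (e) and the Paley–Zygmund inequality, $\sigma_{AW}(\xi)$ exceeds half its mean with probability at least $1/8$. Its mean is therefore at most $4\Lambda_1d$. By (e) and Urysohn's inequality,
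$$\operatorname{vol}K\le\operatorname{vol}W\le\Lambda_2^d\tag{12}$$
for a fixed $\Lambda_2=(\log d)^{O(1)}$, which we take to be at least $2$.

**A small table that describes $K$.** We use projections of lattice points, as in Dudley's approximation of convex bodies [Dud]. For $y\in(\eta/\sqrt d)\mathbb Z^d$, define a table entry deterministically by (a). The entry is either blank or a point within $2^{-d}$ of the Euclidean projection of $y$ onto $dK^\circ$, written with polynomially many bits. We require it to be nonblank if $y\in2W$ and blank if $y\notin3W$.

Under (12), the table has at most $(4\Lambda_2\sqrt d/\eta)^d$ nonblank entries. It then belongs to a fixed family of at most $2^J$ tables, where
$$J=d^{O(1)}(4\Lambda_2\sqrt d/\eta)^d.$$

We show that polynomially many entries determine $\max\{1,\|x\|_K\}$ with relative error $\eta^2/d$, for any $x$ of polynomial norm. The method is gradient ascent with an inexact oracle, as in [DGN].

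Start with $y_0=x$. Let $\bar y_k$ be a nearest lattice point to $y_k$, and let $p_k$ be its entry. Abort if the entry is blank. Otherwise put
$$y_{k+1}=x+p_k+y_k-\bar y_k.$$
We have $|y_k-\bar y_k|\le\eta/2$. If $x\in2K$, all the points $\bar y_k$ lie in $2W$, so the iteration does not abort.

Suppose that it does not abort. Choose $p^*\in dK^\circ$ with $\langle x,p^*\rangle=d\|x\|_K$. Put $y^*=x+p^*$ and $\Delta_k=y_{k+1}-y_k$. Then
$$x=\Delta_k+(\bar y_k-p_k),\qquad p^*-p_k=(y^*-y_k)-\Delta_k+(y_k-\bar y_k).$$
All these vectors have polynomial norm, so the projection property gives $\langle\bar y_k-p_k,p^*-p_k\rangle\le o(\eta^2)$. Consequently
$$\begin{aligned}\langle x,p^*-p_k\rangle&\le\langle\Delta_k,p^*-p_k\rangle+o(\eta^2)\\&\le\tfrac12|y^*-y_k|^2-\tfrac12|y^*-y_{k+1}|^2+\tfrac12|y_k-\bar y_k|^2+o(\eta^2).\end{aligned}$$
Sum over polynomially many steps. Since also $\langle x,p_k\rangle\le d\|x\|_K+o(\eta^2)$, the number $\max_k\langle x,p_k\rangle$ is within $\eta^2$ of $d\|x\|_K$.

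For general $x$, try $x,x/2,x/4,\dots$ and use the first point on which the iteration does not abort. That point is either $x$ or has gauge greater than one. Rescaling gives the stated relative error.

**Third check.** Put $F_K(x)=\max\{1,\|x\|_K\}^{-d/\eta}$. The function $F_K^{-1/d}$ is convex, and $\log F_K$ has a polynomial Lipschitz constant. Its integral over any box containing $K$ lies between $\operatorname{vol}K$ and $\operatorname{vol}K/(1-\eta)$. The table gives $F_K$ within a factor $1+O(\eta)$.

Take a fixed box of polynomial size containing $K$, and a fixed grid of sufficiently small inverse polynomial mesh. Let $\theta'$ be $\eta$ times a fixed lower bound $2^{-d^{O(1)}}$ for $F_K$ on the box. Give each cube the weight obtained by rounding up $2/\theta'$ times the computed value at its center. These weights satisfy Lemma 4 and depend only on the table. Their sum, suitably scaled, is $(1+O(\eta))\operatorname{vol}K$.

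Apply Lemma 5 to the product estimator of this sum, over our family of $2^J$ tables. Under (12), all but $J$ seeds give $\operatorname{vol}K$ within a factor $1\pm C_2\eta$, for a constant $C_2$. Fail if the result exceeds $(1+\eta)(1+C_2\eta)$.

**Verification.** In the present coordinates, set
$$\hat Z=\frac{(1+\eta)(1+C_2\eta)}{1-C_2\eta},\qquad B=\Big\lceil\log_2\max\{(8\Lambda_1\sqrt d)^d,\ J\Lambda_2^d\}\Big\rceil.$$
This $B$ has the required size. Inequality (9) is trivial if $\operatorname{vol}K\le\hat Z$ or if the first check fails. Otherwise there are two cases.

- If $\Sigma$ has density at least $1/10$, the second check is survived with probability at most $2^{d-B}$. By (11), this is at most $1/\operatorname{vol}K$.
- If $\Sigma$ has density below $1/10$, then (12) holds. The third check is survived with probability at most $J2^{-B}\le\Lambda_2^{-d}\le1/\operatorname{vol}K$.

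Since $\hat Z\ge1$, this proves (9). When the advice is correct, (10) holds, and the probability of failure is at most $(2^d+J)2^{-B}=o(d^{-2})$. ∎

**Lemma 10.** *For $g=Zf$ with $f\in\mathcal F(d,r)$, there is an audit of $Z$ that makes polynomially many evaluations, succeeds with probability $1-O(\eta)$, and has $B=\frac12d\log_2d+O(d\log\log d)$. It always satisfies $\hat Z\le2^dg_0$.*

*Proof of Lemma 10.* Apply (a) to the truncated epigraph $\{(x,t):\phi(x)\le t\le17\}$ to find $x^*$ with $g(x^*)\ge(1-\eta)\sup g$. Put $t_0=g(x^*)/(1-\eta)$. For $1\le i\le k$, put $t_i=(1-\eta)^ig(x^*)$ and $K_i=\{g\ge t_i\}$. By (2), a choice $k=O(d\log^2d)$ ensures $2^dt_k\le\eta Z$. By (3), each $K_i$ contains the cube $(1-s)x^*+[-sr,sr]^d$ with $s=\eta/(16d)$.

Integration over level sets shows that
$$Z^+:=2^dt_k+\sum_{i=1}^k(t_{i-1}-t_i)\operatorname{vol}K_i$$
lies between $Z$ and $(1+O(\eta))Z$. Audit all the $K_i$ by Lemma 9, using the same seed, and pass only if all of them pass. Define $\hat Z$ by replacing each volume in $Z^+$ with its estimate $\hat Z_i$. Given the advice, the probability of passing is at most
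$$\min\Big\{1,\min_i\frac{\hat Z_i}{\operatorname{vol}K_i}\Big\}\le\frac{\hat Z}{Z^+}\le\frac{\hat Z}Z.$$
All the audits succeed with probability at least $1-kd^{-2}$. Finally, replacing $\hat Z$ by $\min\{\hat Z,2^dg_0\}$ preserves both conclusions, by (2). ∎

### 4.3 The generator

Construct the pieces of Section 3.2 with $\theta=\delta g_0\Psi^{-d}$, and put $N=|S|$. These objects do not depend on any random bits. As in [DG], `FetchBit` takes bits from a queue and calls `RandomBit` when the queue is empty.

**Procedure 2** (unknown constant).

1. Read the advice and compute $\hat Z$ by Lemma 10. Put $M=\lceil(1+2\eta)\hat Z/v\rceil$.
2. Read a seed. If the audit passes, draw $z$ uniformly from $[M]$ by the Knuth–Yao algorithm. If $\Phi(z)$ is then a low label, call it $\omega$ and go to Step 4.
3. Let $p$ be the probability of passing, given the advice. Draw $\omega\in S$ from the law proportional to $1-(pN/M)\mathbf 1_{I_M}(\omega)$.
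4. Put the advice in the queue, and use `FetchBit` from now on.
5. Test the piece $\omega$. While the test rejects, draw a new uniform label from $S$ by Lemma 2 and test its piece. Finish the accepted box.

By (7) and (9), every value of the advice satisfies
$$\frac{pN}M\le\frac{1+O(\delta)}{1+2\eta}\le1-\eta.\tag{13}$$
The law in Step 3 is therefore well defined. Neither $p$ nor $N$ is known, so that step needs an implementation.

**Lemma 11.** *For every value of the advice, Step 3 can be carried out exactly with $O(n)$ expected bits and polynomially many expected evaluations.*

*Proof of Lemma 11.* We first ignore the number of bits. Put $\alpha=p|I_M|/M$ and $\beta=|I_M|/N$. We can flip a coin of bias $\alpha$ by repeating Step 2, and a coin of bias $\beta$ by Lemma 2.

Draw a uniform label from $S$. If it lies in $I_M$, reject it with probability $\alpha/\beta=pN/M$. Repeat until a label is accepted. This gives the required law in at most $1/\eta$ expected rounds.

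To flip a coin of bias $\alpha/\beta$, we first run a Bernoulli race [DHKN]. Choose one of the two coins at random and flip it, and repeat until heads appears. The first coin wins with probability $\gamma=\alpha/(\alpha+\beta)$, after at most $2/\beta$ expected flips. By (13), $2\gamma\le1-\eta/2$. Under this condition, Huber's linear Bernoulli factory [Hu] produces a coin of bias $2\gamma$ from $O(1/\eta)$ expected races.

Now choose $j\ge1$ with probability $2^{-j}$ and flip $j$ such coins. They all show heads with probability $\sum_{j\ge1}\gamma^j=\alpha/\beta$. A round needs this construction only with probability $\beta$. Hence the expected total number of basic flips is $O(\eta^{-2})$.

This algorithm consults only a finite table. The table records $M$, a starting label, the outcome of the audit for each seed, whether $\Phi(z)$ is low for each $z<M$, the set $I_M$, and the graph on $S$. Each entry costs polynomially many evaluations. Since $\hat Z\le2^dg_0$, we have $M\le2^{O(n)}$, and the whole table has $2^{O(n)}$ bits. Every label of $S$ has output probability at least $\eta/N$. Lemma 6 with $\ell=O(n)$, applied to all the tables that can arise, completes the proof. ∎

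*Proof of Theorem 2(ii).* Fix the advice. Step 2 gives mass $p/M$ to each label of $I_M$. Step 3 adds mass $1/N-(p/M)\mathbf 1_{I_M}(\omega)$ to each $\omega\in S$. Thus $\omega$ is uniform on $S$ for every value of the advice, and so it is independent of the advice.

The bits delivered by `FetchBit` are therefore fair, independent of each other, and independent of $\omega$. Step 5 is then ordinary rejection sampling from the region under $g$. The procedure is a scale-free $\epsilon$-sampler. Its expected number of evaluations is polynomial, uniformly in $\epsilon$.

Step 5 always fetches at least $b^*-O(n)$ bits. When $\epsilon$ is small enough, this exceeds the length of the advice, and the queue is emptied. So $T$ is the number of bits read in Steps 2 and 3 plus the number fetched in Step 5.

When the audit succeeds, $Z/v\le M\le(1+O(\eta))Z/v$. By (6) and Lemma 10, Step 3 is reached with probability $O(\eta)$. Also $\log_2M=O(n)$ for every value of the advice. Steps 2 and 3 therefore use at most
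$$B+\log_2(Z/v)+O(1+\eta n)$$
expected bits.

By (7), Step 5 draws $O(\delta)$ new labels on average. By (8), its tests use $O(\delta d)$ expected bits. The expected number of bits that it fetches is at most
$$b^*-\frac1N\sum_{\omega\text{ low}}b(\omega)+O(\delta n)\le b^*-\log_2\frac{Zh^d}v+H(f)+2+O(\delta n),$$
where we used (7) and Lemma 8. Since $\eta n=O(d)$, the two bounds add up to $L(f,\epsilon)+B+O(d)$. ∎

## 5 Conclusion and further research

For well-rounded log-concave densities with compact support, the lower bound of Devroye and Gravel is attained within three bits in expected polynomial time, provided that the density is normalized and the accuracy is polynomially small. Without normalization, polynomially many evaluations force a worst-case excess of $(\frac12+o(1))d\log_2d$ bits, and this is sharp at sufficiently high accuracy. Several questions remain.

1. Can the constant $\frac12$ in Theorem 2(ii) be reached in polynomial time, and for inverse polynomial $\epsilon$? Remark 1 gives the correct order under both requirements, but Lemmas 5 and 6 are not constructive.
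2. What is the second-order term in Theorem 2? The two bounds differ by $O(d\log\log d)$.
3. Does Theorem 1 hold with accuracy measured in the Euclidean norm? Cubic cells lose a number of bits linear in $d$ in that setting [DG].
4. Can the generators be made practical, and extended to unbounded support? We have not tried to reduce the degrees of the polynomials.
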